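# A three-halves law for the bit complexity of decentralised convex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes of a network minimise the average of their convex functions over a set $K$, and all subgradients lie in a set $S$. At a fixed accuracy, a point of $K$ can be written with about $H$ bits and a subgradient with about $H^*$ bits, where $H$ and $H^*$ are metric entropies. For a general pair $(K,S)$, the classical method communicates $HH^*$ bits. We give a primal-dual method that needs only about $H^*\sqrt H+H$ bits per edge. It applies probability-proportional-to-size quantization on a small dictionary, which is renewed by occasional cuts. We also construct pairs, in dimension polynomial in the entropy, on which every randomised protocol needs the entropy to the power $3/2$, up to logarithms. The worst-case exponent is therefore exactly $3/2$.

## 1. Introduction

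How many bits must the nodes of a network exchange to solve a convex problem? Pasechnyuk, Dvurechensky, Uribe and Gasnikov [18] consider gradients bounded in the $\ell_1$-norm and solutions bounded in the Euclidean norm. Their probability-proportional-to-size (PPS) quantizer replaces a gradient by sampled indices, and the dimension enters their bit bounds only through its logarithm. This saving comes from the relation between two different sets: the one containing the solution and the one containing the gradients.

We study arbitrary pairs of sets. Communication is at least the number of bits needed to write down the answer, and in the standard examples the two quantities nearly coincide at fixed accuracy. We show that in general they do not, and we determine how far apart they can be.

**Contributions.** Let $H$ and $H^*$ be the metric entropies of the domain and of the set of subgradients, and let $\mathsf H=\max\{H,H^*\}$. At fixed accuracy we prove the following.

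1. For every pair of sets and every fixed connected network, $O(\mathsf H^{3/2})$ bits per edge suffice (Theorem 2). The bound contains no dimension and holds with high probability. The number of nodes enters it only through the diameter and logarithmic factors.
2. For some pairs, two nodes need $\Omega(\mathsf H^{3/2}/\log^6\mathsf H)$ bits (Theorem 3). This holds for all randomised protocols, with any number of rounds and unlimited local computation.

For symmetric domains, duality of entropy lets us replace $\mathsf H$ by $H$, at the price of logarithms of the dimension (Corollary 1). The cost of finding a solution thus lies between the length of the solution and the power $3/2$ of that length.

**Motivating application.** Consider the semi-discrete $1$-Wasserstein barycentre on $n$ support points of diameter at most $1$, whose regularised versions are treated in [15, 18]. The domain is the simplex. The subgradients are Kantorovich potentials, which are bounded Lipschitz functions on the support. This pair changes with the ground metric, and in general it is not a ball together with its dual ball. Theorem 2 applies to all such pairs and needs no regularisation.

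**Related works.** *Decentralised optimisation.* Tsitsiklis and Luo [19] introduced the two-node bit model and analysed cutting planes with rounded gradients. When this method is run on a net of the domain, it takes $O(H)$ iterations of $O(H^*)$ bits at fixed accuracy. We know of no better earlier bound for arbitrary pairs. Structured problems are studied in [7, 20], and disjointness of convex hulls in [5, 14].

The product $HH^*$ is an analogue of the Aho–Ullman–Yannakakis bound [4], which multiplies the lengths of the two kinds of certificates. For Boolean functions that bound is tight up to logarithms, even for randomised protocols [12]. Theorem 2 shows that convex problems behave differently.

*Quantization.* Sampling indices goes back to Maurey's empirical method. It is used for matrix games in [11] and for gradient compression in [3, 15, 16, 18]. Nearly tight bounds for stochastic oracles in $\ell_p$ spaces are given in [2, 16]. Table 1 compares the bounds.

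| Domain, subgradients | Reference | Bits |
|---|---|---|
| $\ell_2$-ball, $\ell_1$-ball | [18] | $\log n$, which is about $\mathsf H$ |
| $\ell_p$-ball, dual ball | [16] | $n$, which is about $\mathsf H$ |
| arbitrary | method of [19] | $\mathsf H^2$ |
| arbitrary | Theorem 2 | $\mathsf H^{3/2}$ |
| worst case, lower bound | Theorem 3 | $\mathsf H^{3/2}$ |

*Table 1. Two nodes and fixed accuracy. Constants and powers of $\log\mathsf H$ are omitted.*

*Techniques.* Our dictionary is a hitting set of the kind used by Clarkson [6], and our multipliers follow exponential weights [8]. The lower bound starts from Yannakakis' clique versus independent set problem [21], whose randomised complexity was determined up to lower-order factors in [9]. We use an instance built from the cheat sheets of [1], together with the lifting theorem of [10]. The new ingredients are a single dual process shared by all dictionaries, and a lexicographic product that multiplies communication while adding little entropy.

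**Limitations.** We count only bits. Each node knows its function, and local computation may be exponential in the entropies. The exponent $3/2$ is a worst case over pairs, and particular pairs can be easier. We do not claim that our dependence on the accuracy or on the diameter is optimal.

**Notations.**

1. A *geometry* is a pair of non-empty compact convex sets $K,S\subset\mathbb R^n$ such that $S=-S$ and $|\langle g,x\rangle|\le1$ for all $g\in S$, $x\in K$. It defines the seminorms
$$|x|_S=\max_{g\in S}\langle g,x\rangle,\qquad |g|_K=\max_{x\in K}|\langle g,x\rangle|.$$
2. A convex function $f:\mathbb R^n\to\mathbb R$ is *admissible* if all its subgradients lie in $S$. Equivalently, it is $1$-Lipschitz in $|\cdot|_S$.
3. We set $H(\varepsilon)=1+\ln|X|$, where $X\subset K$ is a smallest $\varepsilon$-net of $K$ in $|\cdot|_S$. Likewise $H^*(\varepsilon)=1+\ln|Y|$, where $Y\subset S$ is a smallest $\varepsilon$-net of $S$ in $|\cdot|_K$.
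4. The network is a connected graph with $m\ge2$ nodes and diameter $D$. The graph and the geometry are public. Node $i$ holds an admissible function $f_i$. We write $f=\frac1m\sum_if_i$ and $f_*=\min_Kf$. An *$\varepsilon$-solution* is a point $x\in K$ with $f(x)\le f_*+\varepsilon$.
5. $\Delta_W$ is the set of probability vectors on a finite set $W$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2. PPS quantization on a dictionary

Let $R\subset K$ be a finite set known to all nodes, which we call a *dictionary*. Write a point of its convex hull as $x=\sum_{r\in R}p_rr$ with $p\in\Delta_R$. Applying the quantizer of [18] to $p$, with one sample, gives
$$PPS_R(x)=r\quad\text{with probability }p_r .$$
This estimate is unbiased, lies in $K$, and takes $\lceil\log_2|R|\rceil$ bits.

A net of the whole domain would be a dictionary costing about $H$ bits per message. We use much smaller dictionaries, chosen so that few candidate solutions lie beyond them in any relevant direction.

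**Lemma 1.** *Let $P\subset K$ and $Y\subset S$ be finite and non-empty, and let $s\ge2$. There is a non-empty $R\subset P$ with $|R|\le s\ln|Y|+1$ such that, for every $y\in Y$,*
$$\Big|\big\{x\in P:\ \langle y,x\rangle<\min_{r\in R}\langle y,r\rangle\big\}\Big|<\frac{|P|}{s}.$$

*Proof.* Order $P$ by increasing $\langle y,\cdot\rangle$, and let $P_y$ consist of the first $\lceil|P|/s\rceil$ points. Draw $\lfloor s\ln|Y|\rfloor+1$ independent uniform points of $P$. They miss a given $P_y$ with probability less than $1/|Y|$, so some outcome $R$ meets every $P_y$. At most $\lceil|P|/s\rceil-1$ points lie strictly below a point of $P_y$. ∎

For given $Y$ and $s$, we fix a public rule that selects such a set and denote it by $R(P)$.

## 3. Affine constraints

Fix a breadth-first spanning tree with root $1$. For $i\ne1$, let $\pi(i)$ be the parent of $i$, and call $\{i,\pi(i)\}$ *edge $i$*. Let $\theta_i$ be the fraction of all nodes that lie in the subtree of $i$. The sum $\sum_{i\ne1}\theta_i$ is the average depth of a node, so it is at most $D$.

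Give each node its own variable $x_i$, and impose the constraints $x_i=x_{\pi(i)}$. Summing the Lipschitz inequality along the paths to the root gives, for any $x_1,\dots,x_m$,
$$f(x_1)\le\frac1m\sum_if_i(x_i)+\sum_{i\ne1}\theta_i\,|x_i-x_{\pi(i)}|_S. \tag{1}$$
For multipliers $\lambda_i\in S$, the Lagrangian is
$$\frac1m\sum_if_i(x_i)+\sum_{i\ne1}\theta_i\langle\lambda_i,x_i-x_{\pi(i)}\rangle=\sum_i\Big(\frac{f_i(x_i)}m+\langle c_i,x_i\rangle\Big). \tag{2}$$
Here $c_i=\theta_i\lambda_i-\sum_{j:\pi(j)=i}\theta_j\lambda_j$, and the first term is omitted at the root. Note that $\sum_ic_i=0$, and that $c_i$ involves only the edges at node $i$.

Given a dictionary $R$, node $i$ solves the local problem
$$v_i=\min_{x\in\operatorname{conv}R}\Big(\frac{f_i(x)}m+\langle c_i,x\rangle\Big). \tag{3}$$
Let $x_i$ be a minimiser. By the optimality condition, there is $h_i\in\partial f_i(x_i)\subset S$ such that
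$$\Big\langle \frac{h_i}m+c_i,\ x-x_i\Big\rangle\ge0\qquad\text{for all }x\in\operatorname{conv}R. \tag{4}$$

If $\sum_iv_i$ is large, the average subgradient separates the whole dictionary from all good points.

**Lemma 2.** *Let $\bar h=\frac1m\sum_ih_i$. For all $r\in R$ and $x\in K$,*
$$\langle\bar h,r-x\rangle\ge\sum_iv_i-f(x).$$

*Proof.* The affine function $\ell(z)=\frac1m\sum_i\big(f_i(x_i)+\langle h_i,z-x_i\rangle\big)$ has gradient $\bar h$ and satisfies $\ell\le f$. By (4) and $\sum_ic_i=0$,
$$\ell(r)\ge\sum_i\Big(\frac{f_i(x_i)}m-\langle c_i,r-x_i\rangle\Big)=\sum_iv_i .$$
Subtracting $\ell(x)\le f(x)$ gives the claim. ∎

## 4. Theoretical guarantees

Fix $0<\varepsilon\le1$ and $0<\delta<1$, and put
$$\rho=\frac{\varepsilon}{10},\qquad H=H(\rho),\qquad H^*=H^*\Big(\frac{\rho}{D+1}\Big),\qquad A=H^*+\ln\frac m{\rho\delta}. \tag{5}$$
Let $X$ and $Y$ be the nets that define $H$ and $H^*$. Fix a public point $x_0\in K$. After subtracting constants, we may assume $f_i(x_0)=0$ for every $i$. Then $-2\le f_*\le0$ and $|v_i|\le4$.

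The method uses two operations on the tree.

* *Summing values.* Each node rounds $v_i$ to a multiple of $\rho/m$, and partial sums are passed upwards. The root obtains $V$ with $|V-\sum_iv_i|\le\rho$. This takes $O(\log(m/\rho))$ bits per edge.
* *Averaging subgradients.* Node $i$ forms a weighted average of $h_i$, with weight one, and the vectors received from its children, with weights equal to their subtree sizes. This average lies in $S$. The node rounds it to $Y$ and passes it upwards. The root broadcasts its own rounded vector $y$. Each level adds an error of at most $\rho/(D+1)$, so $|y-\bar h|_K\le\rho$. This takes $O(H^*)$ bits per edge.

---

**Algorithm 1. Primal-dual method with an adaptive dictionary**

**Input:** level $\tau$, factor $s\ge2$, number of steps $T$, step size $\eta$.

Set $P=X$, $R=R(P)$, $t=0$, and $u_i=0$ for each edge $i$.

**While** $t<T$:

1. Both ends of edge $i$ compute $\lambda_i=\sum_{y\in Y}y\,e^{\eta\langle y,u_i\rangle}\big/\sum_{y\in Y}e^{\eta\langle y,u_i\rangle}$.
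2. Each node computes $x_i,v_i,h_i$ from (3) and (4). The root obtains $V$ and announces whether $V\le\tau$.
3. **If $V\le\tau$, make a quantization step.** Increase $t$ by one, and set $x_i^t=x_i$, $\lambda_i^t=\lambda_i$. Node $i$ draws $r_i^t=PPS_R(x_i^t)$ and sends it to its tree neighbours. Both ends of edge $i$ add $r_i^t-r_{\pi(i)}^t$ to $u_i$.
4. **Otherwise, make a cut.** Compute $y$, and replace $P$ by $\{x\in P:\langle y,x\rangle<\min_{r\in R}\langle y,r\rangle\}$. If $P$ is empty, stop and *reject*. Otherwise set $R=R(P)$.

**Output** at the root: $\bar x=\frac1T\sum_{t=1}^Tx_1^t$.

---

A cut does not reset the vectors $u_i$. All dictionaries therefore share one budget of $T$ quantization steps, and this is the source of the saving.

### 4.1 Primal-dual optimisation

**Theorem 1.** *Let $T=\lceil81D^2A/\rho^2\rceil$ and $\eta=\sqrt{A/T}$. Algorithm 1 has the following properties.*

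1. *It makes at most $1+H/\ln s$ cuts.*
2. *If it rejects, then $f_*\ge\tau-4\rho$.*
3. *The probability that it outputs a point with $f(\bar x)>\tau+4\rho$ is at most $\rho\delta$.*

*Proof.* By Lemma 1, each cut divides $|P|$ by more than $s$. This gives the first claim.

For the second claim, suppose $f_*<\tau-4\rho$, and choose $x^\circ\in X$ with $f(x^\circ)\le f_*+\rho$. At a cut, $\sum_iv_i>\tau-\rho$. By Lemma 2, every $r\in R$ satisfies
$$\langle y,r-x^\circ\rangle\ge\langle\bar h,r-x^\circ\rangle-2\rho>\tau-f_*-4\rho>0 .$$
Thus $x^\circ$ is never removed from $P$, and the algorithm does not reject.

For the third claim, put $d_i^t=x_i^t-x_{\pi(i)}^t$ and $\hat d_i^t=r_i^t-r_{\pi(i)}^t$. The numbers $\langle y,\hat d_i^t\rangle$ lie in $[-2,2]$. By Hoeffding's lemma, quantization step $t$ increases $\ln\sum_ye^{\eta\langle y,u_i\rangle}$ by at most $\eta\langle\lambda_i^t,\hat d_i^t\rangle+2\eta^2$. Hence, if all $T$ steps are made, every $y\in Y$ satisfies
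$$\sum_t\langle y-\lambda_i^t,\hat d_i^t\rangle\le\frac{\ln|Y|}\eta+2\eta T\le3\sqrt{AT}. \tag{6}$$

The algorithm is deterministic between quantization steps. So $\lambda_i^t$ and $d_i^t$ are determined by the earlier samples, and $\hat d_i^t$ has conditional mean $d_i^t$. The variables $\langle y-\lambda_i^t,d_i^t-\hat d_i^t\rangle$, set to zero after a rejection, are therefore martingale differences. Conditionally on the past, each lies in an interval of length $8$. By the Azuma–Hoeffding inequality, their sum exceeds $6\sqrt{AT}$ with probability at most $e^{-A}$. The union of these events over all edges and all $y\in Y$ has probability at most $m|Y|e^{-A}\le\rho\delta$.

Suppose that none of these events occurs and that the algorithm does not reject. Write $\bar x_i=\frac1T\sum_tx_i^t$. By (6) and the definition of $Y$,
$$|\bar x_i-\bar x_{\pi(i)}|_S\le\frac1T\sum_t\langle\lambda_i^t,d_i^t\rangle+9\sqrt{\frac AT}+\frac{2\rho}{D+1}.$$
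At each quantization step, the Lagrangian (2) equals $\sum_iv_i\le\tau+\rho$. Apply (1) to the points $\bar x_i$ and use convexity of the $f_i$. This gives
$$f(\bar x_1)\le\tau+\rho+9D\sqrt{\frac AT}+2\rho\le\tau+4\rho .\qquad∎$$

### 4.2 Choice of parameters

A larger $s$ makes each PPS message longer and makes cuts rarer. Balancing the two costs produces the square root.

**Theorem 2.** *For every geometry and every connected network, there is a protocol with private randomness in which all nodes output the same point, and this point is an $\varepsilon$-solution with probability at least $1-\delta$. With the notation (5), each edge carries at most*
$$C\log\frac2\varepsilon\cdot A\left(\frac{D\sqrt H}{\varepsilon}+\frac{D^2}{\varepsilon^2}\log\frac{mA}{\varepsilon}\right)+CH$$
*bits. For fixed $\varepsilon$, $\delta$ and network, this is $O\big(H^*\sqrt H+H^*\log(2H^*)+H\big)=O(\mathsf H^{3/2})$.*

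*Proof.* We bisect on the level. We maintain numbers $\tau_-<\tau_+$ such that $f_*\ge\tau_--4\rho$ and the root holds a point of value at most $\tau_++4\rho$. Initially $\tau_-=-2$, $\tau_+=0$, and the point is $x_0$.

Run Algorithm 1 at the midpoint $\tau$. If it rejects, set $\tau_-=\tau$. Otherwise set $\tau_+=\tau$ and keep its output. After $J=\lceil\log_2(2/\rho)\rceil\le1/\rho$ runs we have $\tau_+-\tau_-\le\rho$. By Theorem 1, the invariant holds throughout with probability at least $1-\delta$, and then the root's point has value at most $f_*+9\rho$. The root rounds it to $X$ and broadcasts the result with $O(H)$ bits. The result is an $\varepsilon$-solution.

It remains to count the bits of one run. Since $|R|\le sH^*$, a quantization step costs $O(\ln s+\log(mA/\rho))$ bits per edge. A cut costs $O(A)$ bits per edge. Both counts include the summation of values. One run therefore costs
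$$O\Big(T\ln s+T\log\frac{mA}\rho+A+\frac{AH}{\ln s}\Big).$$
Take $\ln s=\max\{1,\rho\sqrt H/D\}$. Then $T\ln s\le T+O(DA\sqrt H/\rho)$ and $AH/\ln s\le DA\sqrt H/\rho$. Multiplying by $J$ gives the bound. ∎

## 5. Two-node setup

Let $\mathrm{Bits}(\varepsilon)$ be the least worst-case number of bits with which two nodes output a common $\varepsilon$-solution with probability at least $2/3$, for all admissible $f_1,f_2$. Shared randomness is allowed.

**Corollary 1.** *If $K=-K$, $n\ge2$ and $0<\varepsilon\le1$, then*
$$H(4\varepsilon)-2\ \le\ \mathrm{Bits}(\varepsilon)\ \le\ \Big(\frac{C\log n}{\varepsilon}\Big)^{C}\,H\Big(\frac{\varepsilon}{C\log n}\Big)^{3/2}.$$

*Proof.* A maximal subset of $K$ with mutual distances greater than $4\varepsilon$ has at least $e^{H(4\varepsilon)-1}$ points. Choose $u$ uniformly from it, and let $f_1=|\cdot-u|_S$ and $f_2=0$. An $\varepsilon$-solution determines $u$. For fixed randomness, a protocol of length $B$ allows node $2$ at most $2^B$ outputs. Hence $2^B\ge\frac23e^{H(4\varepsilon)-1}$, which gives the lower bound.

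For the upper bound we use E. Milman's duality theorem [17, Corollary 1.2]. Let $\mathcal N(U,U')$ be the number of translates of $U'$ needed to cover $U$. For symmetric convex bodies in dimension at most $n$, that theorem gives
$$\ln\mathcal N(U,U')\le C\log^2n\cdot\ln\mathcal N\big(U'^{\circ},(C\log n)^{-1}U^\circ\big),$$
where ${}^\circ$ denotes the polar. The entropies depend only on the pairing of $K$ with $S$. After restricting to their spans and factoring out the kernels of the pairing, both sets are convex bodies. Taking $U=S$ and $U'=(\varepsilon/40)K^\circ$ gives
$$H^*(\varepsilon/20)\le C\log^2n\cdot H\big(\varepsilon/(C\log n)\big).$$
Now apply Theorem 2 with $m=2$ and $D=1$. ∎

The exponent $3/2$ cannot be lowered.

**Theorem 3.** *For every sufficiently large integer $k$ there is a geometry with $K=-K$, in dimension $n\le k^C$, such that*
$$\max\{H(\varepsilon),H^*(\varepsilon)\}\le\frac{Ck^2\log^4k}{\varepsilon^4}\quad\text{for all }0<\varepsilon\le1,\qquad\text{and}\qquad \mathrm{Bits}(1/10)\ge ck^3 .$$

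The entropy bound holds at all scales, and $\log n=O(\log k)$. So a smaller exponent is impossible even with the losses in $\varepsilon$ and $\log n$ that Corollary 1 allows. The lower bound also applies to a bridge that separates a larger network into equal halves: give $f_1$ to one half and $f_2$ to the other.

## 6. Worst-case example

We take a search problem whose answer has length about $k$ and which needs about $k^2$ bits of communication. We then encode $k$ independent copies in one convex problem. The encoding is lexicographic, which keeps the total entropy near $k^2$. Lemmas 3, 5 and 6 below are proved in the Appendix.

### 6.1 A search problem

A *block* of Boolean variables consists of two $k\times k$ arrays $Z^1,Z^2$ and $k^2$ *cells*. The cells are indexed by $[k]^2$, and each has $2(k-1)\lceil\log_2k\rceil$ variables.

A *term* $\sigma$ consists of an address $a=(a_1,a_2)\in[k]^2$ and pointers $b(e,j)\in[k]$, for $e\in\{1,2\}$ and $j\ne a_e$. It asserts that:

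* column $a_e$ of $Z^e$ consists of ones, for $e=1,2$;
* $Z^e(b(e,j),j)=0$ for $e=1,2$ and all $j\ne a_e$;
* cell $a$ contains the binary code of the list of pointers.

There are $k^{2k}$ terms, and each fixes $O(k\log k)$ variables. We write $\sigma_i$ for the value that $\sigma$ gives to variable $i$.

For two terms $\sigma,\sigma'$, define a set of variables $I(\sigma,\sigma')$ as follows. If $a=a'$, it is cell $a$. Otherwise, take the first $e$ with $a_e\ne a'_e$, and let $I(\sigma,\sigma')$ consist of the single variable $Z^e(b'(e,a_e),a_e)$. Both terms fix all variables of $I(\sigma,\sigma')$, and distinct terms disagree on at least one of them. In particular, a block satisfies at most one term.

In the *search problem*, the input $z\in\{0,1\}^N$ consists of $k$ blocks, each promised to satisfy a term. The task is to output the $k$ terms. Here $N=O(k^4\log k)$.

**Lemma 3.** *A randomised decision tree that solves the search problem with probability at least $1/2$ must make $ck^3$ queries in the worst case.*

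Put $\mu=N^{256}$. Node $1$ receives $\alpha\in[\mu]^N$, and node $2$ receives functions $\beta_1,\dots,\beta_N:[\mu]\to\{0,1\}$. These inputs *encode* the string with $z_i=\beta_i(\alpha_i)$. We use the following published result.

**Lemma 4** (Göös, Pitassi and Watson [10])**.** *For every deterministic protocol of length $B$ on these inputs, there is a randomised decision tree making $O(B/\log N)$ queries with the following property. For every $z$, its output is within total variation distance $o(1)$ of the protocol's transcript on a uniformly random pair $(\alpha,\beta)$ encoding $z$. The term $o(1)$ tends to zero uniformly as $N\to\infty$.*

A randomised protocol is simulated by first sampling its coins. So Lemmas 3 and 4 show, for large $k$, that
$$\text{announcing the }k\text{ terms with probability at least }2/3\text{ takes at least }ck^3\text{ bits.} \tag{7}$$

### 6.2 The lexicographic matrix

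A *letter* is a pair $\omega=(\sigma,\gamma)$, where $\sigma$ is a term and $\gamma$ assigns an element of $[\mu]$ to each variable fixed by $\sigma$. Let $\Omega$ be the set of letters and $\kappa=\ln|\Omega|$. Then $k\le\kappa\le Ck\log^2k$.

Consider one block. Node $1$ *accepts* $\omega$ if $\alpha_i=\gamma_i$ for all variables $i$ fixed by $\sigma$. Node $2$ *accepts* $\omega$ if $\beta_i(\gamma_i)=\sigma_i$ for all these variables. Under the promise, exactly one letter is accepted by both nodes, and its term is the one that the block satisfies. Define
$$M(\omega,\omega')=\begin{cases}0,&\omega=\omega',\\ +1,&\sigma\ne\sigma'\text{ and }\gamma,\gamma'\text{ agree on }I(\sigma,\sigma'),\\ -1,&\text{otherwise.}\end{cases}$$

Suppose that both nodes accept $\omega$, and let $\omega'\ne\omega$.

* If node $1$ accepts $\omega'$, then $\gamma$ and $\gamma'$ are both restrictions of $\alpha$. Hence $\sigma\ne\sigma'$ and $M(\omega,\omega')=+1$.
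* If node $2$ accepts $\omega'$, then $M(\omega,\omega')=-1$. Otherwise some $i\in I(\sigma,\sigma')$ would have $\sigma_i\ne\sigma_i'$ and $\gamma_i=\gamma_i'$, and $\beta_i(\gamma_i)$ would equal both $\sigma_i$ and $\sigma_i'$.

Let $W=\Omega^k$ be the set of *words*. We compare two words at the first letter where they differ:
$$\mathbf M(w,w')=\sum_{t=1}^k\mathbf 1[w_{<t}=w'_{<t}]\,M(w_t,w'_t). \tag{8}$$
At most one summand is non-zero, so the entries of $\mathbf M$ lie in $[-1,1]$.

For $j=1,2$, let $W_j$ be the set of words whose $t$-th letter is accepted by node $j$ in block $t$, for every $t$. Then $W_1\cap W_2$ consists of one word $w^*$, which contains the answer to the search problem. Moreover,
$$\mathbf M(w^*,\cdot)=+1\text{ on }W_1\setminus\{w^*\},\qquad \mathbf M(w^*,\cdot)=-1\text{ on }W_2\setminus\{w^*\},\qquad \mathbf M(w^*,w^*)=0. \tag{9}$$

Maurey's method bounds the entropy of the convex hull of the columns of $M$ by $O(\kappa^2)$ at a fixed scale. The next lemma gives a bound of the same order for $\mathbf M$, although $\mathbf M$ involves $k$ blocks.

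**Lemma 5.** *Let $M$ be any $\Omega\times\Omega$ matrix with entries in $[-1,1]$ and zero diagonal, and define $\mathbf M$ by (8). For $0<\varepsilon\le1$, the simplex $\Delta_W$ can be partitioned into at most $\exp\big(C(k\kappa+\kappa^2)/\varepsilon^4\big)$ classes such that $\|\mathbf M(p-p')\|_\infty\le\varepsilon$ whenever $p$ and $p'$ lie in the same class.*

The lemma also applies to $\mathbf M^\top$, which is obtained from $M^\top$ by (8).

### 6.3 The convex problem

Our particular matrix $\mathbf M$ can be represented approximately in polynomial dimension.

**Lemma 6.** *Let $\xi=k^{-20}$. For some $n\le Ck^{55}$ there are vectors $g_w,x_w\in\mathbb R^n$, $w\in W$, such that for all $w,w'$,*
$$|\langle g_w,x_{w'}\rangle|\le1,\qquad|\langle g_w,x_{w'}\rangle-\mathbf M(w,w')|\le\xi .$$

*Proof of Theorem 3.* Put $K=\operatorname{conv}\{\pm x_w\}$ and $S=\operatorname{conv}\{\pm g_w\}$. For $p\in\Delta_W$, write $x(p)=\sum_wp(w)x_w$. By Lemma 6,
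$$\Big|\,|x(p)-x(p')|_S-\|\mathbf M(p-p')\|_\infty\Big|\le2\xi. \tag{10}$$

*Entropy.* Let $\xi\le\varepsilon\le1$. By (10), one representative from each class of Lemma 5 gives a $3\varepsilon$-net of $\operatorname{conv}\{x_w\}$. Every point of $K$ has the form $\theta x(p)-(1-\theta)x(p')$ with $\theta\in[0,1]$. Replace $p$ and $p'$ by representatives, and round $\theta$ down to a multiple of $\varepsilon$. This moves the point by at most $5\varepsilon$, so
$$H(5\varepsilon)\le C\kappa^2/\varepsilon^4\le Ck^2\log^4k/\varepsilon^4 .$$
For $\varepsilon<5\xi$, the volume bound gives $H(\varepsilon)\le1+n\ln(3/\varepsilon)\le C/\varepsilon^4$, because $n\le Ck^{55}\le C\varepsilon^{-11/4}$. The same argument with $\mathbf M^\top$ bounds $H^*$.

*Communication.* Node $j$ knows $W_j$ and forms the function
$$f_j(x)=\min_{p\in\Delta_{W_j}}|x-x(p)|_S .$$
This is the distance to a convex set, so it is admissible. Both functions vanish at $x_{w^*}$, and hence $f_*=0$.

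Let $x$ be a $1/10$-solution, and let $p_1,p_2$ attain the two minima at $x$. Then $|x(p_1)-x(p_2)|_S\le1/5$. By (9) and (10),
$$\big(1-p_1(w^*)\big)+\big(1-p_2(w^*)\big)=\big(\mathbf M(p_1-p_2)\big)(w^*)\le\frac15+2\xi<\frac12 .$$
Thus $p_1(w^*)>1/2$. Node $1$ computes $p_1$ from $x$, reads off $w^*$, and announces the $k$ terms with $O(k^2\log k)$ further bits. By (7), $\mathrm{Bits}(1/10)\ge ck^3$ for large $k$. ∎

## 7. Discussion

At fixed accuracy, the worst-case bit complexity of convex optimisation grows as the power $3/2$ of the metric entropy, up to logarithms. The two proofs involve the same balance. The algorithm sends about $\mathsf H$ messages of length $\sqrt{\mathsf H}$ and makes about $\sqrt{\mathsf H}$ cuts of length $\mathsf H$. The example has about $\sqrt{\mathsf H}$ blocks, and each of them costs about $\mathsf H$ bits while revealing only about $\sqrt{\mathsf H}$ bits of the solution.

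PPS quantization, once its dictionary is allowed to change, attains the optimal exponent over all geometries. The lower bound already applies to the $\ell_1$-bounded gradients for which PPS was designed. Indeed, one may omit the dimension reduction, take the $x_w$ to be the columns of $\mathbf M$, and take the $g_w$ to be the coordinate vectors.

It remains open to find the optimal dependence on the accuracy and on the network, and to identify the geometries in which the dictionaries can be computed efficiently.

## Appendix A. Technical statements

### A.1 For Lemma 3

We generate the blocks independently, each in two stages.

First form a *blank* block. Each column of each array has a single zero, in an independent uniform row, and all cells are filled with zeros. Then choose an independent uniform address $a$. Replace the zero in column $a_e$ of $Z^e$ by a one, for $e=1,2$, and write the positions of the remaining zeros into cell $a$. The resulting *real* block satisfies a term with address $a$.

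By averaging, it suffices to consider a deterministic tree of depth $Q$ that succeeds with probability at least $1/2$ on this distribution and never repeats a query. Some block receives at most $Q/k$ queries in expectation. Put $q=\lfloor k^2/50\rfloor$. This block receives more than $q$ queries with probability at most $Q/(kq)$.

Now replace this block by its blank version, keep the other blocks, and stop the tree before its $(q+1)$-st query to this block. This *blank run* is independent of $a$.

In expectation, the blank run finds at most $4q/k$ zeros in the two arrays. Indeed, at most $2q/k$ columns receive more than $k/2$ queries. Also, each of the first $\lfloor k/2\rfloor$ queries in a column finds its zero with conditional probability at most $2/k$.

The real run can depart from the blank run only if the blank run reads one of the two erased zeros or reads cell $a$. By independence, this has probability at most $4q/k^2+q/k^2$. The blank run outputs the address $a$ with probability at most $1/k^2$. Therefore
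$$\frac12\le\frac Q{kq}+\frac{5q+1}{k^2},$$
which gives $Q\ge kq/3$ for large $k$. ∎

### A.2 For Lemma 5

We attach to each $p\in\Delta_W$ a short record that determines $\mathbf Mp$ within $5\varepsilon$ in every coordinate. Grouping vectors by their records and replacing $\varepsilon$ by $\varepsilon/10$ then proves the lemma.

View the prefixes of words as the vertices of a rooted tree. Let $p(v)$ be the mass of the words that begin with $v$. For a prefix $v$ of length less than $k$ and a letter $\omega$, define
$$\varphi_v(\omega)=\sum_{\omega'}M(\omega,\omega')\,p(v\omega'),\qquad\Phi(\varnothing)=0,\qquad\Phi(v\omega)=\Phi(v)+\varphi_v(\omega).$$
By (8), $(\mathbf Mp)(w)=\Phi(w)$ for every word $w$. Since $M$ has zero diagonal, $|\varphi_v(\omega)|\le p(v)-p(v\omega)$. Summing along the tree gives
$$|\Phi(v)-\Phi(u)|\le p(u)-p(v)\qquad\text{whenever }u\text{ is a prefix of }v. \tag{11}$$
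In particular, $|\Phi|\le1$.

*Heavy paths.* Call $\lfloor p(v)/\varepsilon\rfloor$ the *rank* of $v$, and call $v$ *heavy* if its rank is positive. Ranks do not increase away from the root. A vertex of rank $j\ge1$ has mass less than $2j\varepsilon$, so it has at most one child of rank $j$. The vertices of rank $j$ therefore form disjoint maximal downward paths. The top vertices of these paths have disjoint subtrees, each of mass at least $\varepsilon$. So there are at most $1/\varepsilon$ paths of each rank, and at most $1/\varepsilon^2$ paths in total.

*The record.* For each path, with bottom vertex $v$, we record:

* its two endpoints and its rank;
* the number $\Phi(v)$, within $\varepsilon$;
* the function $\varphi_v$, within $\varepsilon$ in the maximum norm, unless $v$ is a full word.

For the last item, note that $\varphi_v$ is a convex combination of the columns of $M$ and the zero vector. By Hoeffding's inequality and a union bound over $\Omega$, some average of $\lceil2\varepsilon^{-2}\ln(4|\Omega|)\rceil$ of these vectors approximates it within $\varepsilon$. Listing them takes $O(\kappa^2/\varepsilon^2)$ bits. The endpoints take $O(k\kappa)$ bits, and the two numbers take $O(\log(2/\varepsilon))$ bits. The whole record has $O\big((k\kappa+\kappa^2)/\varepsilon^4\big)$ bits.

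*Decoding.* Given a word $w$, let $u$ be its longest heavy prefix. It exists because the root is heavy, and it is determined by the record. Let $v$ be the bottom vertex of the path containing $u$, and let $j$ be the rank of this path.

If $u=w$, then $v=w$ and $\Phi(w)$ is recorded. Otherwise, let $u\omega$ be the next prefix of $w$. Its mass is less than $\varepsilon$, so (11) gives $|\Phi(w)-\Phi(u\omega)|\le\varepsilon$. It remains to estimate $\Phi(u\omega)=\Phi(u)+\varphi_u(\omega)$.

* If $u=v$, both summands are recorded within $\varepsilon$.
* If $u\ne v$, let $u\omega^\circ$ be the next vertex of the path. By (11), the recorded value of $\Phi(v)$ is within $2\varepsilon$ of $\Phi(u)$. The other children of $u$ have total mass less than $\varepsilon$, and $|p(u\omega^\circ)-j\varepsilon|<\varepsilon$. Hence $\varphi_u(\omega)$ is within $2\varepsilon$ of the known number $j\varepsilon M(\omega,\omega^\circ)$.

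In every case the total error is at most $5\varepsilon$. ∎

### A.3 For Lemma 6

Call a matrix an *equality matrix* if its entries have the form $\mathbf 1[F(\text{row})=F'(\text{column})]$ for two maps $F,F'$ into a common set. Its entries are inner products of coordinate unit vectors. The indicator of a combinatorial rectangle is an equality matrix, and so is an entrywise product of equality matrices.

Partition $\Omega\times\Omega$ according to the addresses $a,a'$ and, when $a\ne a'$, the pointer $b'(e,a_e)$ used in the definition of $I(\sigma,\sigma')$. This gives at most $k^5$ rectangles, and $I=I(\sigma,\sigma')$ is constant on each of them. On such a rectangle,
$$M=2E_I-2E_IE_\sigma-1+E_\omega .$$
Here the product is entrywise, and $E_I$, $E_\sigma$, $E_\omega$ are the indicators of $\gamma|_I=\gamma'|_I$, $\sigma=\sigma'$ and $\omega=\omega'$, respectively. By (8), $\mathbf M$ is therefore a sum, with signs, of $\Gamma\le6k^6$ equality matrices. Concatenating their factorisations gives Euclidean vectors $\tilde g_w,\tilde x_w$ of length $\sqrt\Gamma$ such that $\langle\tilde g_w,\tilde x_{w'}\rangle=\mathbf M(w,w')$.

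Let $\Pi$ be a matrix with $n$ rows and independent $N(0,1/n)$ entries. The Johnson–Lindenstrauss estimate [13], in its standard form for inner products, gives for each pair $w,w'$
$$\mathbb P\Big(\big|\langle\Pi\tilde g_w,\Pi\tilde x_{w'}\rangle-\mathbf M(w,w')\big|>\frac\xi2\Big)\le4\exp\Big(-\frac{cn\xi^2}{\Gamma^2}\Big).$$
There are $e^{2k\kappa}$ pairs. So for some $n=O(\Gamma^2k\kappa/\xi^2)=O(k^{55})$, there is a matrix $\Pi$ for which none of these events occurs. The vectors $x_w=\Pi\tilde x_w$ and $g_w=\Pi\tilde g_w/(1+\xi/2)$ have both required properties. ∎
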